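\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On two-sided bounds for inverses of confluent Vandermonde matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $n\geq2$ distinct nodes in the closed unit disk, with arbitrary multiplicities, we determine the spectral norm of the inverse confluent Vandermonde matrix up to a factor which is polynomial in $n$. This factor depends neither on the multiplicities nor on the positions of the nodes. The answer is expressed through the critical points of the node polynomial.
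\end{abstract}
\maketitle

\section{Introduction and main result}

Fix $n\geq2$ distinct nodes $x_1,\dots,x_n\in\mathbb{C}$ with positive integer multiplicities $\ell_1,\dots,\ell_n$, and put
\[
N=\sum_{j}\ell_j,\qquad \omega(x)=\prod_{j}(x-x_j)^{\ell_j},\qquad h_j(x)=\prod_{i\neq j}(x-x_i)^{-\ell_i}.
\]

\begin{defn}
The \emph{confluent Vandermonde matrix} $V$ has the entry $\frac{d^k}{dx^k}x^m\big|_{x=x_j}$ in row $m$ and column $(j,k)$, where $0\leq m<N$ and $0\leq k<\ell_j$. We write $u_{j,k}$ for the row $(j,k)$ of $V^{-1}$.
\end{defn}

Inverting $V$ amounts to Hermite interpolation. By \cite{Sch,Spi}, the row $u_{j,k}$ lists the coefficients of the fundamental polynomial
\begin{equation}\label{eq:H}
H_{j,k}(x)=\frac{1}{k!\,h_j(x)}\sum_{t=0}^{\ell_j-1-k}\frac{h_j^{(t)}(x_j)}{t!}(x-x_j)^{k+t}
=\frac{\omega(x)}{k!}\Res_{z=x_j}\frac{(z-x_j)^k}{(x-z)\,\omega(z)}.
\end{equation}

For simple nodes \eqref{eq:H} is a product, and its size is well understood; see \cite{SU} for recent sharp results. Gautschi \cite{G1,G2,G3} gave upper and lower bounds for multiplicities at most two, and double nodes on the unit circle are studied further in \cite{BD}. For higher multiplicities and real nodes, lower bounds can be found in \cite{Li,Sza}. For arbitrary multiplicities and $\delta$-separated nodes in the unit disk, $\delta\leq1$, Batenkov \cite{B} proved that
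\[
\|u_{j,k}\|_1\leq\Bigl(\frac2\delta\Bigr)^N\frac{2}{k!}\Bigl(\frac12+\frac N\delta\Bigr)^{\ell_j-1-k}.
\]
His proof estimates the derivatives of $h_j$ by the triangle inequality, and the cancellation ignored in this way can be drastic. If $\omega=x^{\ell}(x^{\ell}-\delta^{\ell})$ and $x_1=0$, then $H_{1,k}=x^k(1-x^\ell/\delta^\ell)/k!$. As $\delta\to0$, these rows have order $\delta^{-\ell}$, while termwise estimation gives $\delta^{-(2\ell-1)}$.

This raises a question which we have not seen in the literature. \emph{Can cancellation make all the rows small at once? More precisely, what is the actual size of $V^{-1}$ for given nodes and multiplicities?} We answer it in the following terms.

\begin{defn}
A \emph{saddle point} is a zero of $\omega'/\omega=\sum_j\ell_j/(x-x_j)$. For a saddle point $c$ let
\[
\rho(c)=\min_{2\leq t\leq N}\left|\frac{t!\,\omega(c)}{\omega^{(t)}(c)}\right|^{1/t},\qquad
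E_c(x)=\frac{\rho(c)}{\omega(c)}\cdot\frac{\omega(x)-\omega(c)}{x-c},
\]
where vanishing derivatives are omitted from the minimum. Finally, let $\E=1+\max_c\|E_c\|_2$.
\end{defn}

There are $n-1$ saddle points, counted with multiplicity, and they lie in the convex hull of the nodes. Sums over $c$ are taken with multiplicity. The norm of a polynomial is that of its coefficient vector. The letter $C$ stands for positive absolute constants, which may change from line to line.

\begin{thm}\label{thm:main}
Let $n\geq2$ and $|x_j|\leq1$ for all $j$. Then for every $x\in\mathbb{C}$
\begin{equation}\label{eq:point}
\frac1C\Bigl(1+\max_c|E_c(x)|\Bigr)\leq\sum_j|H_{j,0}(x)|\leq\sum_{j,k}|H_{j,k}(x)|\leq Cn^3\Bigl(1+\max_c|E_c(x)|\Bigr),
\end{equation}
and the rows of $V^{-1}$ satisfy
\begin{equation}\label{eq:rows}
\frac{\E}{C}\leq\sum_j\|u_{j,0}\|_2\leq\sum_{j,k}\|u_{j,k}\|_2\leq Cn^3\E.
\end{equation}
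In particular, for the spectral norm and for $\|V^{-1}\|_\infty=\max_{j,k}\|u_{j,k}\|_1$ we have
\begin{equation}\label{eq:norms}
\frac{\E}{Cn}\leq\|V^{-1}\|_2\leq Cn^3\E,\qquad \frac{\E}{Cn}\leq\|V^{-1}\|_\infty\leq Cn^3\sqrt N\,\E.
\end{equation}
\end{thm}

Simpler expressions are available at the price of factors depending on $N$.

\begin{cor}\label{cor:main}
Keep the assumptions of Theorem \ref{thm:main}.

\textup{(a)} Let $d(c)=\min_j|c-x_j|$ and $\Phi=1+\|\omega\|_2\max_c d(c)/|\omega(c)|$. Then $\Phi/(5\sqrt N)\leq\E\leq2N\Phi$.

\textup{(b)} Let $\delta_j=\min_{i\neq j}|x_i-x_j|$ and $\Delta_j=\delta_j^{1-\ell_j}\prod_{i\neq j}|x_i-x_j|^{-\ell_i}$. Then
\[
\frac{\|\omega\|_2}{Cn^3}\max_j\frac{\Delta_j}{\ell_j^2\,4^{\ell_j}}\leq\|V^{-1}\|_\infty\leq4^N\max_j\Delta_j.
\]
\end{cor}

The proofs (Sections \ref{sec:thm} and \ref{sec:cor}) rest on the lemmas of Section \ref{sec:lem}. For the upper bound in Theorem \ref{thm:main} we integrate \eqref{eq:H} along a contour adapted to the saddle points. For the lower bound we read the residues in \eqref{eq:H} as periods of a polynomial vector field. This point of view, and the geometry behind Lemma \ref{lem:escape}, come from Douady, Estrada and Sentenac \cite{DES} and from Branner and Dias \cite{BrD}. The use of Koebe's theorem for inverse branches of a polynomial follows Smale \cite{Sm}.

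Unlike the bound of \cite{B}, Theorem \ref{thm:main} is accurate for each individual configuration. We know of no earlier two-sided estimate for general complex nodes whose loss is independent of the multiplicities. The theorem shows that the $n$ rows with $k=0$ control all $N$ rows. The upper bound in Corollary \ref{cor:main}(b) is the termwise estimate of \cite{B}, carried out with the actual distances. The lower bound says that cancellation never improves it, for the whole matrix, by more than a factor $C^N$, however the nodes cluster.

For example, $\omega=(x^n-1)^\ell$ has the single saddle point $0$, with $\rho(0)=\ell^{-1/n}$, and
$\E=1+\ell^{-1/n}\bigl(\binom{2\ell}{\ell}-1\bigr)^{1/2}$. So for fixed $n$ the norm $\|V^{-1}\|_2$ has the exact order $2^\ell\ell^{-1/4-1/n}$. For $\ell=1$ we have $\E=2$, while the sums in \eqref{eq:rows} equal $\sqrt n$. Some power of $n$ is therefore necessary. We do not claim that $n^3$ is optimal, and our constants are not explicit, since Lemma \ref{lem:saddle} uses compactness.

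Dividing \eqref{eq:point} by $|x|^{N-1}$ and letting $x\to\infty$, we also get
\[
\frac1C\max_c\frac{\rho(c)}{|\omega(c)|}\leq\sum_j\Bigl|\Res_{z=x_j}\frac1{\omega(z)}\Bigr|\leq Cn^3\max_c\frac{\rho(c)}{|\omega(c)|}.
\]
This quantifies the known fact that these residues cannot all vanish, which is a special case of a theorem of Gendron and Tahar \cite[Th\'eor\`eme 1.2]{GT}.

\section{Technical lemmas}\label{sec:lem}

We use the following classical facts \cite[Chapter 2]{Du}. If $\phi$ is univalent in $|s-s_0|<r$, then its image contains the disk of radius $r|\phi'(s_0)|/4$ about $\phi(s_0)$ (Koebe's theorem), and
\begin{equation}\label{eq:bieb}
|\phi''(s_0)|\leq\frac4r|\phi'(s_0)|.
\end{equation}
If $\phi$ is univalent in the unit disk, then
\begin{equation}\label{eq:dist}
\left|\frac{\phi'(s)}{\phi'(0)}\right|\geq\frac{1-|s|}{(1+|s|)^3},\qquad
\left|\frac{s\phi'(s)}{\phi(s)-\phi(0)}\right|\geq\frac{1-|s|}{1+|s|}.
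\end{equation}
The only univalent function in the unit disk of the form $s-2s^2+O(s^3)$ is $s/(1+s)^2$. Univalent functions on a domain containing $0$, normalized by $\phi(0)=0$ and $\phi'(0)=1$, form a compact family.

\begin{lem}\label{lem:rho}
Let $c$ be a saddle point, $\rho=\rho(c)$ and $M(r)=\max_{|z-c|\leq r}|\omega(z)|$. Then

\textup{(a)} $|\omega(z)-\omega(c)|\leq|\omega(c)|/2$ for $|z-c|\leq\rho/2$;

\textup{(b)} $r/M(r)\leq\rho/|\omega(c)|$ for all $r>0$;

\textup{(c)} $d(c)/\sqrt{eN}\leq\rho\leq2d(c)$.
\end{lem}

\begin{proof}
Since $\omega'(c)=0$, part (a) follows from Taylor's formula and $\sum_{t\geq2}2^{-t}=1/2$. Part (b) is clear for $r\leq\rho$. For $r>\rho$, Cauchy's inequality with the minimizing $t$ gives $M(r)\geq|\omega(c)|(r/\rho)^t\geq|\omega(c)|r/\rho$.

The upper bound in (c) follows from (a). For the lower bound we use Sz\'asz's classical argument. Apply $|1+y|\leq\exp(\re y+|y|^2/2)$ to each factor of $\omega(z)/\omega(c)$. The linear terms add up to zero, so $M(r)\leq|\omega(c)|\exp\bigl(Nr^2/(2d(c)^2)\bigr)$. Now take $r=d(c)/\sqrt N$ in (b).
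\end{proof}

The next two lemmas give the lower bound. Let $P$ be a polynomial with at least two distinct zeros. Denote by $r_a$ the residue of $1/P$ at a zero $a$, and put $S=\sum_a|r_a|$.

\begin{defn}
For $z_0$ with $P(z_0)\neq0$, continue the solution of
\[
\zeta'(t)=P(\zeta(t)),\qquad\zeta(0)=z_0,
\]
along each ray from the origin of the complex $t$-plane. Either it exists on the whole ray, or it tends to infinity at some point $\tau$, which we call an \emph{escape time}. Let $\Sigma$ be the plane with all the half-lines $\{\lambda\tau:\lambda\geq1\}$ removed, and let $D(z_0)$ be the least modulus of an escape time.
\end{defn}

The set $\Sigma$ is open, and $\zeta$ is holomorphic on it and omits the zeros of $P$. By Picard's theorem $\Sigma\neq\mathbb{C}$, so $0<D(z_0)<\infty$.

Simple zeros need special attention. Near a simple zero $a$ there is a local coordinate $s$ with $ds/s=dz/(r_aP(z))$. Its inverse $\phi_a$ satisfies
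\begin{equation}\label{eq:lin}
\phi_a(0)=a,\qquad s\phi_a'(s)=r_aP(\phi_a(s)).
\end{equation}
Thus the functions $t\mapsto\phi_a(se^{t/r_a})$ solve the differential equation. If $\phi_a(s_1)=\phi_a(s_2)$ in the disk of convergence, then uniqueness of solutions gives $\phi_a(\lambda s_1)=\phi_a(\lambda s_2)$ for $0<\lambda\leq1$, and hence $s_1=s_2$. So $\phi_a$ is univalent. It is not entire, because then it would be affine and $P$ would be linear. We rescale $s$ so that the radius of convergence is $1$, and denote the image of the unit disk by $B_a$.

The domain $B_a$ is unbounded, since otherwise the existence theorem for \eqref{eq:lin} would continue $\phi_a$ across every point of the unit circle. By \eqref{eq:lin}, it contains no zero of $P$ other than $a$. Let $B$ be the union of the $B_a$ over all simple zeros.

\begin{lem}\label{lem:escape}
Let $P(z_0)\neq0$ and $z_0\notin B$.

\textup{(a)} Any two escape times differ by at most $2\pi S$.

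\textup{(b)} If $G$ is star-shaped about $0$ and its closed $2\pi S$-neighborhood lies in $\Sigma$, then $\zeta$ is injective on $G$ and $\zeta(G)\cap B=\emptyset$.
\end{lem}

\begin{proof}
We begin with two observations.

(i) \emph{If $t_1\neq t_2$ lie in $\Sigma$ and $\zeta([0,t_1]\cup[0,t_2])$ avoids $B$, then $\zeta(t_1)\neq\zeta(t_2)$.}

Suppose that $\zeta(t_1)=\zeta(t_2)$. Let $L$ be the segment $[t_1,t_2]$ if both points lie on one closed ray from $0$, and the broken line $[t_1,0]\cup[0,t_2]$ otherwise. Since $\zeta$ is locally injective, $L$ has a shortest nondegenerate subarc whose ends have the same image. It is mapped onto a Jordan curve $J$ with at most two corners. The exterior angle at the image of the ends lies in $[-\pi,\pi]$. If there is a second corner, it is at $z_0$, and its exterior angle lies in $(-\pi,\pi)$.

On each smooth piece of $J$ the tangent is a constant multiple of $P$. By the theorem of turning tangents, the increment of $\arg P$ along the positively oriented curve $J$ lies strictly between $0$ and $4\pi$. Therefore $J$ surrounds exactly one zero $a$, and this zero is simple. The connected unbounded set $B_a$ must then meet $J$, a contradiction.

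(ii) \emph{If $t_1\in\Sigma$ and $\zeta(t_1)\in B_a$, then the ray through $t_1$ has no escape time, and some point of $[0,t_1]$ is within distance $2\pi|r_a|$ of the complement of $\Sigma$.}

Write $\zeta(t_1)=\phi_a(s_1)$ and $s(t)=s_1e^{(t-t_1)/r_a}$, and let $\Pi$ be the half-plane $|s(t)|<1$. We have $\zeta=\phi_a\circ s$ on the component of $\Sigma\cap\Pi$ containing $t_1$. As $z_0\notin B$, it follows that $0\notin\Pi$. So the ray enters $\Pi$ at a point $t_2\in[0,t_1)$ and stays there, which proves the first claim. If the disk $|t-t_2|\leq2\pi|r_a|$ were contained in $\Sigma$, then $\phi_a\circ s$ would be bounded on its intersection with $\Pi$. The image of this half-disk under $s$ covers the annulus $e^{-\pi}<|s|<1$. Hence $\phi_a$ would be bounded, which is false.

Part (b) follows at once from (i) and (ii). For (a), let $\tau\neq\tau'$ be escape times. By (i) and (ii), $\zeta$ is injective on $(\tau,0]\cup[0,\tau')$. For large $T$ let $t_T,t_T'$ be the first points of the two rays at which $|\zeta|=T$. Close the image of $[t_T,0]\cup[0,t_T']$ by an arc of $|z|=T$, and integrate $dz/P$ over the resulting Jordan curve. Since $\deg P\geq2$, the residue theorem gives $|t_T-t_T'|\leq2\pi S+O(1/T)$. Let $T\to\infty$.
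\end{proof}

\begin{lem}\label{lem:saddle}
Let $c$ be a saddle point, let $|\omega(x)|\geq2|\omega(c)|$, and take $P(z)=(z-x)\omega(z)$. Then $D(c)\leq CS$.
\end{lem}

\begin{proof}
Suppose first that $c\in B$, say $c=\phi_a(s_0)$. If $a=x$, then $r_a=1/\omega(x)$, and \eqref{eq:dist} and \eqref{eq:lin} give
\[
\frac{1-|s_0|}{1+|s_0|}\leq\left|\frac{s_0\phi_x'(s_0)}{c-x}\right|=\left|\frac{\omega(c)}{\omega(x)}\right|\leq\frac12,
\]
so $|s_0|\geq1/3$. If $a\neq x$, then $\chi=\log(\phi_a-x)$ is univalent in the unit disk and $s\chi'(s)=r_a\omega(\phi_a(s))$. Differentiating, we get $\chi'(s_0)+s_0\chi''(s_0)=0$. By \eqref{eq:bieb}, $1\leq4|s_0|/(1-|s_0|)$, so $|s_0|\geq1/5$. In both cases $\zeta(t)=\phi_a(s_0e^{t/r_a})$ is unbounded on the rectangle
\[
0\leq\re(t/r_a)<\log(1/|s_0|),\qquad|\im(t/r_a)|\leq\pi.
\]
Thus $D(c)\leq(\pi+\log5)S$.

Now suppose that no constant works in the case $c\notin B$. Then there is a sequence $(\omega_\nu,x^{(\nu)},c_\nu)$ of such examples, of arbitrary degrees, with $S/D\to0$. Multiplying $\omega_\nu$ by a constant divides all residues and escape times by that constant. Giving up monicity, we may therefore assume that $D(c_\nu)=1$, that $1$ is an escape time, and that $S_\nu\to0$. Put $\kappa_\nu=\omega_\nu(c_\nu)$ and
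\[
w_\nu(t)=\frac1{\kappa_\nu}\log\frac{\zeta_\nu(t)-x^{(\nu)}}{c_\nu-x^{(\nu)}},\qquad
f_\nu(w)=\frac1{\kappa_\nu}\,\omega_\nu\bigl(x^{(\nu)}+(c_\nu-x^{(\nu)})e^{\kappa_\nu w}\bigr).
\]
The functions $f_\nu$ are entire, and since $\omega_\nu'(c_\nu)=0$ we have
\begin{equation}\label{eq:w}
w_\nu'=f_\nu(w_\nu),\qquad w_\nu(0)=0,\quad w_\nu'(0)=1,\quad w_\nu''(0)=0.
\end{equation}

By Lemma \ref{lem:escape}(a), all escape times are within $2\pi S_\nu$ of $1$. By Lemma \ref{lem:escape}(b), on every relatively compact subdomain of $\Omega_0=\mathbb{C}\setminus[1,\infty)$ the function $w_\nu$ is univalent for large $\nu$. Let $w$ be any subsequential limit. It is univalent on $\Omega_0$, and $w(t)=t+O(t^3)$. The function $K(s)=4s/(1+s)^2$ maps the unit disk conformally onto $\Omega_0$, and $w(K(s))/4=s-2s^2+O(s^3)$. This forces $w\circ K=K$. Hence $w_\nu(t)\to t$ locally uniformly on $\Omega_0$.

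Next we continue the same solutions along the rays issuing from $t=\ii/2$. For large $\nu$ the point $\zeta_\nu(\ii/2)$ lies outside $B$, by Lemma \ref{lem:escape}(b), so that lemma applies to it as well. The new continuation agrees with $\zeta_\nu$ on the unit disk. It is unbounded there near $t=1$, so it escapes exactly at $1$ along the ray from $\ii/2$ through $1$. As before, the new continuations $\widetilde w_\nu$ of $w_\nu$ are eventually univalent on every relatively compact subdomain of
\[
\Omega_1=\mathbb{C}\setminus\{1+\lambda(1-\ii/2):\lambda\geq0\}.
\]
They converge to $t$ on the unit disk, and therefore, by compactness, locally uniformly on $\Omega_1$.

Every point $t_0\neq1$ is the center of a closed disk contained in $\Omega_0$ or in $\Omega_1$. For large $\nu$, the image of this disk under $w_\nu$ or $\widetilde w_\nu$ covers the concentric disk of half the radius. The differential equation \eqref{eq:w} now shows that $f_\nu\to1$ locally uniformly on $\mathbb{C}\setminus\{1\}$. By the maximum principle, $|f_\nu|\leq2$ on $|w|\leq3$ for large $\nu$. But then $|w_\nu(t)|\leq2$ for $0\leq t<1$, so $\zeta_\nu$ is bounded on $[0,1)$. This contradicts the fact that $1$ is an escape time.
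\end{proof}

The remaining two lemmas give the upper bound. We abbreviate
\[
Y(x)=\sum_c\bigl(1+|E_c(x)|\bigr).
\]

\begin{lem}\label{lem:near}
Let $c_0$ be a saddle point, $\mu=|\omega(c_0)|$ and $0<b\leq72$. Let $\gamma:[-b,0]\to\mathbb{C}$ be a path from $z_0$ to $c_0$, smooth on $[-b,0)$, with $\omega(\gamma(v))=e^v\omega(c_0)$. If $\eta>0$ and $|\omega|\leq\mu$ on the disk $|z-z_0|<\eta$, then for every $x\in\mathbb{C}$
\[
\frac{\eta}{\eta+|x-z_0|}\cdot\frac{|\omega(x)|}{\mu}\leq CnY(x).
\]
\end{lem}

\begin{proof}
Let $W$ be the component of $\{|\omega|<e\mu\}$ containing $\gamma$. It is simply connected by the maximum principle. Its conformal radius $R$ is given by $R(\psi(s))=(1-|s|^2)|\psi'(s)|$, where $\psi$ is any conformal map of the unit disk onto $W$. Schwarz's lemma, Koebe's theorem and \eqref{eq:bieb} give
\[
\operatorname{dist}(z,\partial W)\leq R(z)\leq4\operatorname{dist}(z,\partial W),\qquad|\nabla R|\leq4.
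\]
Let $\sigma$ be the distance in the metric $|dz|/R(z)$, so that $\sigma(\psi(0),\psi(s))=\frac12\log\frac{1+|s|}{1-|s|}$. The function $q(z)=1+|x-z|/R(z)$ satisfies $|dq|\leq4q\,|dz|/R$, and therefore
\begin{equation}\label{eq:q}
q(z')\leq e^{4\sigma(z,z')}q(z)\qquad(z,z'\in W).
\end{equation}

Let $z_*$ be the first point of $\gamma$ at which $R\,|\omega'/\omega|\leq1/10$. It exists because $\omega'(c_0)=0$. Before $z_*$ we have $|dz|/R\leq10|\omega'/\omega|\,|dz|=10\,dv$. Hence $\sigma(z_0,z_*)\leq10b$ and $q(z_*)\leq Cq(z_0)$.

Choose $\psi$ with $\psi(0)=z_*$. The function $\beta=\omega\circ\psi/(e\mu)$ is a proper self-map of the unit disk, that is, a finite Blaschke product. Its zeros are the points $a_j=\psi^{-1}(x_j)$, $x_j\in W$, with multiplicities $\ell_j$, and $0<|\beta(0)|\leq1/e$. On the unit circle
\[
\left|\frac{\beta'(s)}{\beta(s)}\right|=\sum_j\ell_j\frac{1-|a_j|^2}{|s-a_j|^2}\geq\frac12\sum_j\ell_j(1-|a_j|)\geq\frac{1-|\beta(0)|}2\geq\frac3{10}.
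\]
The zeros of $\beta'/\beta$ in the disk are the points $s_c=\psi^{-1}(c)$, where $c$ runs over the saddle points in $W$. Jensen's formula gives
\[
\frac1{10}\geq\left|\frac{\beta'(0)}{\beta(0)}\right|\geq\frac3{10}\cdot\frac{\prod_c|s_c|}{\prod_j|a_j|}\geq\frac3{10}\prod_c|s_c|.
\]
Consequently $\sum_c(1-|s_c|)\geq2/3$, and by the Cauchy--Schwarz inequality $\sum_c(1-|s_c|)^2\geq4/(9n)$. Together with \eqref{eq:q} and $R(z_0)\geq\eta$, this yields
\begin{equation}\label{eq:sumq}
\frac\eta{\eta+|x-z_0|}\leq\frac1{q(z_0)}\leq\frac{C}{q(z_*)}\leq Cn\sum_{c\in W}\frac1{q(c)}.
\end{equation}

Finally, let $c\in W$ be a saddle point. Since $|\omega|\leq e\mu$ on the disk of radius $R(c)/4$ about $c$, Lemma \ref{lem:rho}(b) gives $R(c)/\mu\leq4e\rho(c)/|\omega(c)|$. Thus
\[
\frac{|\omega(x)|}{\mu\,q(c)}\leq\frac{|\omega(c)|}\mu+\frac{R(c)}\mu\left|\frac{\omega(x)-\omega(c)}{x-c}\right|\leq e+4e|E_c(x)|.
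\]
Multiplying \eqref{eq:sumq} by $|\omega(x)|/\mu$, we obtain the claim.
\end{proof}

\begin{lem}\label{lem:star}
For each $j$ there is a univalent function $\psi_j$, defined on the plane with $m_j\geq1$ radial half-lines removed, such that
\[
\psi_j(0)=x_j,\qquad\omega(\psi_j(w))=w^{\ell_j}.
\]
When $w$ approaches the tip of a removed half-line radially, $\psi_j(w)$ tends to a saddle point. Moreover, $\sum_jm_j\leq2(n-1)$.
\end{lem}

\begin{proof}
Define $\psi_j$ near $0$ as the inverse of a branch of $\omega^{1/\ell_j}$, and continue it along rays. The map $\omega$ is proper, and it is locally invertible away from the nodes and the saddle points. So the continuation can stop only when $\psi_j$ tends to a saddle point. Before that happens, differentiation shows that $\omega'(\psi_j(w))\neq0$ for $w\neq0$.

Suppose that $\psi_i(w)=\psi_j(w')$ with $w,w'\neq0$. Then $\psi_i(\lambda^{1/\ell_i}w)$ and $\psi_j(\lambda^{1/\ell_j}w')$, $0<\lambda\leq1$, are lifts under $\omega$ of the same path, with the same endpoint. They coincide, and letting $\lambda\to0$ we find $i=j$ and $w=w'$. Thus each $\psi_j$ is univalent, and the images of all the open rays are pairwise disjoint.

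A saddle point $c$ of multiplicity $m$ is the endpoint of exactly $m+1\leq2m$ local arcs on which $0<\omega/\omega(c)<1$. Each of them accounts for at most one tip, so $\sum_jm_j\leq2(n-1)$. If $m_j=0$, then $\psi_j$ is affine and $\omega$ has only one zero, contrary to $n\geq2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:thm}

By continuity, in proving the pointwise estimates we may assume that $x$ is not a node.

\subsection*{The lower bound}
Put $\Lambda(x)=\sum_j|H_{j,0}(x)|$. Since $\sum_jH_{j,0}=1$, we have $\Lambda(x)\geq1$. Fix a saddle point $c$ and write $\rho=\rho(c)$. If $|x-c|\leq\rho/2$, then $|E_c(x)|\leq1$ by Lemma \ref{lem:rho}(a) and the maximum principle. If $|x-c|>\rho/2$ and $|\omega(x)|<2|\omega(c)|$, then $|E_c(x)|\leq6$.

In the remaining case Lemma \ref{lem:saddle} applies to $P(z)=(z-x)\omega(z)$. On the disk $|z-c|\leq\rho/2$ we have $|P|\leq3|x-c||\omega(c)|$. A solution starting at $c$ must leave this disk in order to escape, so
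\[
D(c)\geq\frac{\rho}{6|x-c||\omega(c)|}.
\]
By \eqref{eq:H}, the residues of $1/P$ are $1/\omega(x)$ at $x$ and $-H_{j,0}(x)/\omega(x)$ at $x_j$. Therefore
\[
|E_c(x)|\leq\frac{3\rho|\omega(x)|}{2|x-c||\omega(c)|}\leq9|\omega(x)|D(c)\leq C|\omega(x)|S=C(1+\Lambda(x))\leq2C\Lambda(x).
\]
This proves the first inequality in \eqref{eq:point}.

\subsection*{The upper bound}
Fix $j$, and write $\ell=\ell_j$ and $z(u)=\psi_j(e^{u/\ell})$. This function is defined on the plane minus the half-lines $p+[0,\infty)$, $p\in\mathcal T$, where $\mathcal T$ is a $2\pi\ii\ell$-periodic set with $m_j$ points per period. It satisfies $\omega(z(u))=e^u$, and it is injective modulo $2\pi\ii\ell$. Let
\[
g(y)=\min_{p\in\mathcal T}\bigl(\re p+|y-\im p|\bigr),\qquad r=\min(\ell,12).
\]
The function $g$ is $1$-Lipschitz and $2\pi\ell$-periodic, and $z(u)$ is defined whenever $\re u<g(\im u)$.

The two periodic bands
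\[
A_b=\{u:|\re u-g(\im u)+b|<2r\},\qquad b\in\{2r,6r\},
\]
are disjoint, and so are their images under $z$. Choose $b$ such that $x\notin z(A_b)$, and put $u(y)=g(y)-b+\ii y$. As $y$ runs over a period, $z(u(y))$ traces a positively oriented Jordan curve $\Gamma$, which surrounds $x_j$ and no other node.

The disk of radius $r$ about $u(y)$ lies in $A_b$. Since $r\leq\ell$, both $z(u)$ and $\log(z(u)-x)$ are univalent on it. Let $F=z'/(z-x)$ be the derivative of the latter function. By \eqref{eq:bieb}, $|F'/F|\leq4/r$ at $u(y)$. Hence $\log|F(u(y))|$ is Lipschitz in $y$ with constant $4\sqrt2/r<6/r$.

Given $y$, let $p$ attain the minimum in $g(y)$, and put $\theta=|y-\im p|$. By periodicity $\theta\leq\pi\ell$, so $6\theta/r\leq\theta/2+6\pi$. The Lipschitz property of $g$ gives $g(\im p)=\re p$, that is, $u(\im p)=p-b$. As $b\leq72$, we obtain
\[
\bigl|e^{-u(y)}F(u(y))\bigr|\leq e^{b-\re p-\theta}e^{6\theta/r}|F(p-b)|\leq Ce^{-\theta/2}e^{-\re p}|F(p-b)|.
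\]
Integration over a period yields
\begin{equation}\label{eq:int}
\int_\Gamma\frac{|dz|}{|z-x||\omega(z)|}\leq C\sum_pe^{-\re p}|F(p-b)|,
\end{equation}
where the sum is over those $p\in\mathcal T$ in one period for which $g(\im p)=\re p$.

For such a $p$, let $c_0$ be the saddle point at the corresponding tip, so that $\mu=|\omega(c_0)|=e^{\re p}$. Put $z_0=z(p-b)$ and $\eta=r|z'(p-b)|/4$. By Koebe's theorem, the disk $|z-z_0|<\eta$ lies in the image of the disk of radius $r$ about $p-b$. So $|\omega|\leq\mu$ on it, and it does not contain $x$. It follows that
\[
|F(p-b)|=\frac{4\eta}{r|x-z_0|}\leq\frac{8\eta}{\eta+|x-z_0|}.
\]
Applying Lemma \ref{lem:near} with $\gamma(v)=z(p+v)$ to each term of \eqref{eq:int}, we get
\begin{equation}\label{eq:int2}
|\omega(x)|\int_\Gamma\frac{|dz|}{|z-x||\omega(z)|}\leq Cm_jnY(x).
\end{equation}

The saddle points lie in the closed unit disk, so $e^{\re p}\leq2^N$ for all $p$, and $g\leq N\log2+\pi\ell$. Thus $|\omega|\leq(2e^\pi)^N$ on and inside $\Gamma$. This implies $|z|\leq1+2e^\pi$ and $|z-x_j|<49$ there. By \eqref{eq:H} and the residue theorem,
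\[
H_{j,k}(x)=\frac{\omega(x)}{2\pi\ii\,k!}\int_\Gamma\frac{(z-x_j)^k\,dz}{(x-z)\omega(z)}+\varepsilon\,\frac{(x-x_j)^k}{k!},
\]
where $\varepsilon=1$ if $x$ is inside $\Gamma$ and $\varepsilon=0$ otherwise. Since $m_jnY(x)\geq1$, the bound \eqref{eq:int2} gives
\begin{equation}\label{eq:each}
|H_{j,k}(x)|\leq C\,\frac{49^k}{k!}\,m_jnY(x).
\end{equation}
Summing over $k$ and $j$, and using $\sum_jm_j\leq2(n-1)$, we obtain the last inequality in \eqref{eq:point}.

\subsection*{The norms}
By Parseval's identity, $\|\cdot\|_2$ is the $L^2$ norm for the normalized measure on the unit circle. Minkowski's inequality turns the first inequality in \eqref{eq:point} into the first one in \eqref{eq:rows}. It also shows that the $L^2$ norm of $Y$ is at most $n\E$. Taking norms in \eqref{eq:each} and summing, we get the last inequality in \eqref{eq:rows}. Finally, \eqref{eq:norms} follows from
\[
\max_{j,k}\|u_{j,k}\|_2\leq\|V^{-1}\|_2\leq\sum_{j,k}\|u_{j,k}\|_2,\qquad\|u_{j,k}\|_2\leq\|u_{j,k}\|_1\leq\sqrt N\|u_{j,k}\|_2.
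\]
The theorem is proved. \qed

\section{Proof of Corollary \ref{cor:main}}\label{sec:cor}

(a) Let $Q(x)=(\omega(x)-\omega(c))/(x-c)$. Since $|c|\leq1$, $|\omega(0)|\leq1$ and $\omega$ is monic,
\[
2\|Q\|_2\geq\|\omega-\omega(c)\|_2\geq\|\omega-\omega(0)\|_2\geq\|\omega\|_2/\sqrt2.
\]
On the other hand, $Q$ is the sum over $t=1,\dots,N$ of the polynomial parts of $c^{t-1}x^{-t}\omega(x)$, so $\|Q\|_2\leq N\|\omega\|_2$. The claim follows from Lemma \ref{lem:rho}(c) and $2\sqrt{2e}<5$.

(b) For the upper bound we follow \cite{B}. Write $\ell=\ell_j$. The Taylor series of $h_j(x_j+y)/h_j(x_j)$ is majorized by that of $(1-y/\delta_j)^{-(N-\ell)}$. The polynomial $(x-x_j)^{k+t}/h_j(x)$ has $\ell_1$-norm at most $2^{N-\ell+k+t}$. Using \eqref{eq:H}, $2^k/k!\leq2$ and $\delta_j\leq2$, we get
\[
\|u_{j,k}\|_1\leq2^{N-\ell+1}|h_j(x_j)|\sum_{t=0}^{\ell-1}\binom{N-\ell+t-1}{t}\Bigl(\frac2{\delta_j}\Bigr)^t\leq2^N\binom{N-1}{\ell-1}\Delta_j\leq4^N\Delta_j.
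\]

For the lower bound, let $w_0$ be a tip of least modulus in Lemma \ref{lem:star}. Let $c_0$ be the corresponding saddle point, and $\mu=|\omega(c_0)|=|w_0|^\ell$. The function $\phi(s)=\psi_j(w_0s)$ is univalent in the unit disk and omits the other nodes. By Koebe's theorem,
\[
\alpha:=|\phi'(0)|=\bigl(\mu|h_j(x_j)|\bigr)^{1/\ell}\leq4\delta_j\leq8.
\]
Put $s_0=e^{-1/\ell}$, $z_0=\phi(s_0)$ and $\eta=\alpha/(128\ell^2)<1$. By \eqref{eq:dist} and $1-s_0\geq1/(2\ell)$, we have $(1-s_0)|\phi'(s_0)|/4\geq\eta$. So the disk $|z-z_0|<\eta$ lies in the image of $\phi$, where $|\omega|<\mu$. Also $|z_0|\leq3$, because $|\omega(z_0)|\leq2^N$.

Lemma \ref{lem:near}, with $b=1$ and $\gamma(v)=\phi(e^{v/\ell})$, now gives $\eta|\omega(x)|/\mu\leq CnY(x)$ for $|x|=1$. Taking $L^2$ norms and using \eqref{eq:norms}, we find
\[
\frac{\alpha}{\mu\ell^2}\|\omega\|_2\leq Cn^2\E\leq Cn^3\|V^{-1}\|_\infty.
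\]
It remains to note that $\alpha/\mu=|h_j(x_j)|\alpha^{1-\ell}\geq4^{1-\ell}\Delta_j$. \qed

\begin{thebibliography}{99}

\bibitem{B}
D.~Batenkov.
\newblock On the norm of inverses of confluent Vandermonde matrices.
\newblock arXiv:1212.0172, 2012.

\bibitem{BD}
D.~Batenkov and N.~Diab.
\newblock Super-resolution of generalized spikes and spectra of confluent Vandermonde matrices.
\newblock arXiv:2203.11923, 2022.

\bibitem{BrD}
B.~Branner and K.~Dias.
\newblock Classification of complex polynomial vector fields in one complex variable.
\newblock arXiv:0905.2293, 2009.

\bibitem{DES}
A.~Douady, F.~Estrada, and P.~Sentenac.
\newblock Champs de vecteurs polynomiaux sur $\mathbb{C}$.
\newblock Unpublished manuscript.

\bibitem{Du}
P.L. Duren.
\newblock {\em Univalent Functions}.
\newblock Springer, 1983.

\bibitem{G1}
W.~Gautschi.
\newblock On inverses of Vandermonde and confluent Vandermonde matrices.
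\newblock {\em Numerische Mathematik}, 4:117--123, 1962.

\bibitem{G2}
W.~Gautschi.
\newblock On inverses of Vandermonde and confluent Vandermonde matrices. II.
\newblock {\em Numerische Mathematik}, 5:425--430, 1963.

\bibitem{G3}
W.~Gautschi.
\newblock On inverses of Vandermonde and confluent Vandermonde matrices III.
\newblock {\em Numerische Mathematik}, 29:445--450, 1978.

\bibitem{GT}
Q.~Gendron and G.~Tahar.
\newblock Diff\'erentielles ab\'eliennes \`a singularit\'es prescrites.
\newblock arXiv:2103.03165, 2021.

\bibitem{Li}
R.-C. Li.
\newblock Lower bounds for the condition number of a real confluent Vandermonde matrix.
\newblock {\em Mathematics of Computation}, 75:1987--1995, 2006.

\bibitem{Sch}
R.~Schappelle.
\newblock The inverse of the confluent Vandermonde matrix.
\newblock {\em IEEE Transactions on Automatic Control}, 17(5):724--725, 1972.

\bibitem{SU}
R.~Shah and J.~Urschel.
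\newblock On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices.
\newblock arXiv:2604.15135, 2026.

\bibitem{Sm}
S.~Smale.
\newblock The fundamental theorem of algebra and complexity theory.
\newblock {\em Bulletin of the American Mathematical Society}, 4:1--36, 1981.

\bibitem{Spi}
A.~Spitzbart.
\newblock A generalization of Hermite's interpolation formula.
\newblock {\em American Mathematical Monthly}, 67:42--46, 1960.

\bibitem{Sza}
J.~Szabados.
\newblock On the order of magnitude of fundamental polynomials of Hermite interpolation.
\newblock {\em Acta Mathematica Hungarica}, 61:357--368, 1993.

\end{thebibliography}

\end{document}
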